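\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Kn}[1]{\mathcal K_{#1}}
\newcommand{\Sreg}{\mathcal S}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\HD}{$(\mathrm H_D)$}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{frontmatter}
\title{Convergence of the polarization hierarchy without a de Finetti theorem}
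\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the feasibility and convergence theorems for the polarization hierarchy of Pl\'avala, Ligthart and Gross, in the corrected form due to Zeiss [arXiv:2610.24542]. One variance computation on a finite probability space replaces both the de Finetti theorem and the diagonal compactness argument. It also bounds the level at which infeasibility is detected.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Consider compact convex sets $K_A,K_B$ and separately affine maps $f:K_A\times K_B\to V$ and $p:K_A\times K_B\to\R$. Pl\'avala, Ligthart and Gross~\cite{PLG} introduced the polarization hierarchy to approximate
\begin{equation}\label{eq:problem}
\Fcal=\{(a,b)\in K_A\times K_B:f(a,b)=0\},\qquad p^*=\min_{\Fcal}p.
\end{equation}
Its $n$-th level is a minimization over symmetric states of $n$ copies of $K_A$ and $n$ copies of $K_B$. Instead of $f=0$, it requires the value of $f\otimes f$ to lie in the kernel of a linear map $\Pi:V\otimes V\to W$. Zeiss~\cite{Zeiss} showed that the hypothesis on $\Pi$ in~\cite{PLG} is too weak and identified the right one. With $D=\dim V$, it reads
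\begin{equation*}\tag{$\mathrm H_D$}
\Pi\Bigl(\sum_{j=1}^Dv_j\otimes v_j\Bigr)=0\quad\Longrightarrow\quad v_1=\dots=v_D=0.
\end{equation*}
His main results are that, under \HD, the hierarchy characterizes feasibility and its values converge to $p^*$ \cite[Thms.~5.1 and~5.4]{Zeiss}.

His proof passes to infinitely many copies. A diagonal extraction turns the minimizers into a compatible sequence, which \cite[Lem.~2]{PLG} represents by a measure on $K_A\times K_B$. That lemma rests on the de Finetti theorem for convex sets~\cite{BL,AMP}. The latter is proved by enclosing the convex set in a simplex, invoking the classical de Finetti theorem, and showing by a further argument that the measure is carried by the original set.

Of these steps we keep only the enclosing simplex. It turns a feasible point of level $n$ into a list of $n$ random pairs of vertices. Let $X$ and $Y$ be the averages of the two halves of the list. By symmetry, $\EE\norm{X-Y}^2=O(1/n)$, and this one bound makes $X$ nearly feasible:
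\begin{itemize}
\item The conditional mean of $Y$ given $X$ lies in $K_A\times K_B$. Hence $X$ is close to $K_A\times K_B$.
\item The polarization constraint says exactly that $\Pi(\EE[f(X)\otimes f(Y)])=0$. Hence $\Pi(\EE[f(X)\otimes f(X)])$ is small, and by \HD\ so is $f(X)$.
\end{itemize}
Since $\EE\,p(X)$ equals the relaxed objective, convergence follows. Secs.~\ref{sec:halves} and~\ref{sec:estimate} prove these facts, and Sec.~\ref{sec:theorems} deduces both theorems in full. The only tools are the spectral theorem, Jensen's inequality, and compactness and separation in finite dimensions. Sec.~\ref{sec:rate}, which the proof does not need, records a convergence rate as a by-product.

The individual ingredients are known. The enclosing simplex is the informationally complete measurement of~\cite{CFS,BL}, in the geometric form used in~\cite{AMP}. Comparing two sample means in mean square goes back to de Finetti~\cite{dF}. Empirical distributions underlie the finite de Finetti theorem of~\cite{DF} and, together with a squared constraint, the convergence of the classical inflation hierarchy~\cite{NW}. Conditioning on measured copies is used, with entropy estimates, in~\cite{BH,ZKSP}. Closest in spirit is Pl\'avala's recent tomographic proof of completeness for a different hierarchy, which extends only one system and imposes the constraints as inequalities on the remaining copies~\cite{Plavala}. Our contribution is the observation that two half averages reproduce the objective and the polarization constraint exactly, so that no representation by product states, exact or approximate, is needed.

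\section{Preliminaries}\label{sec:prelim}
We use the setting of~\cite{Zeiss}. Vector spaces are over $\R$ and have finite dimension, and $K_A,K_B$ are nonempty. Let $A(K_A)$ be the space of affine functions on $K_A$, with unit $\one$. Evaluation embeds $K_A$ in the hyperplane $\{x\in A(K_A)^*:\one(x)=1\}$. By the separation theorem, a point $x$ of this hyperplane satisfies
\begin{equation}\label{eq:separation}
x\in K_A\quad\Longleftrightarrow\quad h(x)\ge0\ \text{ for all $h\in A(K_A)$ with $h\ge0$ on $K_A$.}
\end{equation}
The same conventions apply to $K_B$. The maps $f$ and $p$ extend bilinearly to $A(K_A)^*\times A(K_B)^*$, and we also read them as linear maps on $A(K_A)^*\otimes A(K_B)^*$.

Give $V$, $W$ and $A(K_A)^*\times A(K_B)^*$ Euclidean norms. Elements of $V\otimes V$ then act as operators on $V$, and $v\otimes v$ is positive semidefinite with trace $\norm v^2$.

The maximal tensor product $\Kn n$ consists of all $y\in(A(K_A)^*)^{\otimes n}\otimes(A(K_B)^*)^{\otimes n}$ with $\one^{\otimes2n}(y)=1$ and
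\begin{equation}\label{eq:positive}
(h_1\otimes\dots\otimes h_{2n})(y)\ge0
\end{equation}
whenever each $h_i$ is a nonnegative affine function on the corresponding copy of $K_A$ or $K_B$. We call $y$ \emph{symmetric} if it is unchanged when the $A$-factors and the $B$-factors are permuted independently. The marginal $R_{n,k}y\in\Kn k$ keeps the first $k$ factors of each kind and applies $\one$ to the rest. The map $\Sreg_n$ puts the factors in the order $A_1B_1\cdots A_nB_n$.

A sequence of symmetric $y_n\in\Kn n$, $n\ge1$, is \emph{bicompatible} if $R_{n,k}y_n=y_k$ for $k\le n$. A \emph{representing measure} for it is a Borel probability measure $\mu$ on $K_A\times K_B$ with $y_n=\int a^{\otimes n}\otimes b^{\otimes n}\,d\mu$ for all $n$. We never use that such a measure exists.

\paragraph{The hierarchies}
For $n\ge2$, the feasible set $\Omega_n^\Pi$ of level $n$ consists of the symmetric $y\in\Kn n$ with
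\begin{equation}\label{eq:hierarchy}
\Pi\bigl((f\otimes f)\Sreg_2(R_{n,2}y)\bigr)=0.
\end{equation}
The feasible set $\Omega_n$ of the stronger hierarchy consists of the symmetric $y\in\Kn n$ with
\begin{equation}\label{eq:strong}
(f\otimes\id^{\otimes(n-1)})\Sreg_n(y)=0.
\end{equation}
The values $p_n^\Pi$ and $q_n$ are the infima of $p(R_{n,1}y)$ over $\Omega_n^\Pi$ and $\Omega_n$, respectively. If $(a,b)\in\Fcal$, then $a^{\otimes n}\otimes b^{\otimes n}$ lies in both sets and has objective value $p(a,b)$. In both hierarchies, $R_{n+1,n}$ sends feasible points to feasible points with the same objective value. As noted in~\cite{Zeiss}, for $\Fcal\ne\varnothing$ this gives
\begin{equation}\label{eq:monotone}
p_n^\Pi\le p_{n+1}^\Pi\le p^*,\qquad q_n\le q_{n+1}\le p^*.
\end{equation}

\section{The two half averages}\label{sec:halves}
In the hyperplane $\{\one=1\}$ of $A(K_A)^*$, fix a full-dimensional simplex $\Delta_A\supseteq K_A$. Its vertices $v$ form a basis of $A(K_A)^*$. The dual basis consists of the barycentric coordinates $e_v$, which are nonnegative on $K_A$ and sum to $\one$. Choose $\Delta_B\supseteq K_B$ in the same way, and put
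\[
K=K_A\times K_B,\qquad\Delta=\Delta_A\times\Delta_B,\qquad\delta=\operatorname{diam}\Delta.
\]

Expand $y\in\Kn n$ in the basis of tensor products of vertices. The coefficients are the values of products of barycentric coordinates on $y$. They are nonnegative by~\eqref{eq:positive} and sum to $1$. Thus they form the joint law of random vertices $a_1,\dots,a_n$ of $\Delta_A$ and $b_1,\dots,b_n$ of $\Delta_B$, and
\begin{equation}\label{eq:random}
y=\EE[a_1\otimes\dots\otimes a_n\otimes b_1\otimes\dots\otimes b_n].
\end{equation}
In particular, the closed set $\Kn n$ is bounded, hence compact. If $y$ is symmetric, the law is invariant under independent permutations of the $a_i$ and of the $b_i$. For $n\ge2$ define
\[
m=\lfloor n/2\rfloor,\qquad z_i=(a_i,b_i),\qquad X=\frac1m\sum_{i=1}^mz_i,\qquad Y=\frac1m\sum_{i=1}^mz_{m+i}.
\]
The next lemma lists everything we need about the random points $X,Y\in\Delta$.

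\begin{lemma}\label{lem:halves}
Let $y\in\Kn n$ be symmetric. Then $(X,Y)$ has the same law as $(Y,X)$, and
\begin{enumerate}
\item[\upshape(i)] $\EE\,p(X)=p(R_{n,1}y)$ and $\EE[f(X)\otimes f(Y)]=(f\otimes f)\Sreg_2(R_{n,2}y)$;
\item[\upshape(ii)] $\EE\norm{X-Y}^2\le\delta^2/m$;
\item[\upshape(iii)] $\EE[Y\mid X]\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Exchanging the two halves proves the first assertion.

(i) By bilinearity, $p(X)$ is the average of the terms $p(a_i,b_j)$, and $f(X)\otimes f(Y)$ is the average of the terms $f(a_i,b_j)\otimes f(a_k,b_l)$, where $i,j\le m<k,l\le2m$. Since $i\ne k$ and $j\ne l$, the tuple $(a_i,b_j,a_k,b_l)$ has the same law as $(a_1,b_1,a_2,b_2)$. By~\eqref{eq:random}, every term therefore has the stated expectation.

(ii) Let $d_i=z_i-z_{m+i}$ for $i\le m$. Exchanging $z_i$ and $z_{m+i}$ changes the sign of $d_i$ and fixes $d_j$ for $j\ne i$. Hence $\EE\langle d_i,d_j\rangle=0$ for $j\ne i$, and
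\[
\EE\norm{X-Y}^2=\frac1{m^2}\sum_{i=1}^m\EE\norm{d_i}^2\le\frac{\delta^2}m.
\]

(iii) Let $G=\{z_i=(v_i,w_i)\text{ for all }i\le m\}$ be an event of positive probability. Its indicator function is $\prod_{i\le m}e_{v_i}(a_i)\,e_{w_i}(b_i)$. For $k>m$ and any affine $h\ge0$ on $K_A$,
\[
\mathbb P(G)\,h\bigl(\EE[a_k\mid G]\bigr)=\EE\Bigl[h(a_k)\prod_{i\le m}e_{v_i}(a_i)\,e_{w_i}(b_i)\Bigr]\ge0,
\]
because, by~\eqref{eq:random}, the expectation has the form~\eqref{eq:positive}, with $\one$ in the unused positions. So $\EE[a_k\mid G]\in K_A$ by~\eqref{eq:separation}, and likewise $\EE[b_k\mid G]\in K_B$. Each value of $\EE[Y\mid X]$ is a convex combination of such points $\EE[z_k\mid G]\in K$.
\end{proof}

\section{The finite-level estimate}\label{sec:estimate}
Assume that $\Pi$ satisfies \HD. By the spectral theorem, a positive semidefinite operator on $V$ is a sum of $D$ terms $v\otimes v$. Thus $\Pi$ has no zero on the compact set of such operators with trace one, as also observed in \cite[Prop.~4.1]{Zeiss}. By homogeneity, there are $c_1,c_2>0$ with
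\begin{equation}\label{eq:coercive}
c_1\tr M\le\norm{\Pi(M)}\le c_2\tr M\qquad\text{for all positive semidefinite }M.
\end{equation}

We measure the infeasibility of a point $z\in\Delta$ by
\[
\nu(z)=\dist(z,K)^2+\norm{f(z)}^2.
\]
This continuous function vanishes exactly on $\Fcal$. Let $L$ be a Lipschitz constant of $f$ on $\Delta$, and put $C=\bigl(1+c_2L^2/(2c_1)\bigr)\delta^2$. Both theorems follow from the next estimate.

\begin{proposition}\label{prop:estimate}
Let $\Pi$ satisfy \HD\ and let $y\in\Omega_n^\Pi$. Then $\EE\,\nu(X)\le C/\lfloor n/2\rfloor$.
\end{proposition}

\begin{proof}
Lem.~\ref{lem:halves}(iii) and Jensen's inequality give
\begin{equation}\label{eq:first}
\EE\dist(X,K)^2\le\EE\bigl\lVert\EE[X-Y\mid X]\bigr\rVert^2\le\EE\norm{X-Y}^2.
\end{equation}
Write $u=f(X)$ and $w=f(Y)$. Since $(u,w)$ and $(w,u)$ have the same law,
\[
2\,\EE[u\otimes u]=\EE[(u-w)\otimes(u-w)]+2\,\EE[u\otimes w].
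\]
The last term lies in $\ker\Pi$, by Lem.~\ref{lem:halves}(i) and~\eqref{eq:hierarchy}. The other two terms are positive semidefinite and have the same image under $\Pi$, so~\eqref{eq:coercive} yields
\begin{equation}\label{eq:second}
2c_1\,\EE\norm{f(X)}^2\le c_2\,\EE\norm{u-w}^2\le c_2L^2\,\EE\norm{X-Y}^2.
\end{equation}
Now insert Lem.~\ref{lem:halves}(ii) into~\eqref{eq:first} and~\eqref{eq:second}.
\end{proof}

\section{The feasibility and convergence theorems}\label{sec:theorems}
We begin with feasibility. The bound on $n$ in the last sentence below makes \cite[Rem.~5.5(b)]{Zeiss} quantitative.

\begin{theorem}[{\cite[Thm.~5.1]{Zeiss}}, with a bound on the level]\label{thm:feasibility}
Assume \HD. The set $\Fcal$ is nonempty exactly when some bicompatible sequence $(y_n)$ satisfies
\begin{equation}\label{eq:constraint}
\Pi\bigl((f\otimes f)\Sreg_2(y_2)\bigr)=0,
\end{equation}
and all representing measures of such sequences are supported in $\Fcal$. If $\Fcal=\varnothing$, then $\nu_0=\min_\Delta\nu$ is positive, and $\Omega_n^\Pi=\varnothing$ whenever $\lfloor n/2\rfloor>C/\nu_0$.
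\end{theorem}

\begin{proof}
If $(a,b)\in\Fcal$, take $y_n=a^{\otimes n}\otimes b^{\otimes n}$. If $\Fcal=\varnothing$, then $\nu_0>0$ by compactness, and Prop.~\ref{prop:estimate} shows that $\Omega_n^\Pi\ne\varnothing$ forces $\nu_0\le C/\lfloor n/2\rfloor$. This excludes a bicompatible sequence with~\eqref{eq:constraint}, which would have $y_n\in\Omega_n^\Pi$ for every $n\ge2$.

Finally, suppose that $\mu$ represents a sequence with~\eqref{eq:constraint}. Then $M=\int f(z)\otimes f(z)\,d\mu(z)$ is positive semidefinite and $\Pi(M)=0$. By~\eqref{eq:coercive}, $\int\norm f^2\,d\mu=\tr M=0$. The closed set $\Fcal$ thus has full measure and contains $\supp\mu$.
\end{proof}

For convergence we use $\nu$ as a penalty function.

\begin{theorem}[{\cite[Thm.~5.4]{Zeiss}}]\label{thm:convergence}
Assume \HD\ and $\Fcal\ne\varnothing$. Every level $n\ge2$ has a minimizer, and
\[
p_n^\Pi\le p_{n+1}^\Pi\le p^*,\qquad\lim_{n\to\infty}p_n^\Pi=p^*.
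\]
\end{theorem}

\begin{proof}
The set $\Omega_n^\Pi$ is nonempty and closed in the compact set $\Kn n$, so a minimizer exists. The inequalities are~\eqref{eq:monotone}.

Let $\varepsilon>0$. The compact set $\{z\in\Delta:p(z)\le p^*-\varepsilon\}$ does not meet $\Fcal$, so $\nu$ has a positive lower bound on it. As $p$ is bounded on $\Delta$, there is $\lambda\ge0$ with
\[
p(z)+\lambda\nu(z)\ge p^*-\varepsilon\qquad\text{for all }z\in\Delta.
\]
Apply this to the random point $X$ of a minimizer at level $n$. Lem.~\ref{lem:halves}(i) and Prop.~\ref{prop:estimate} give
\[
p_n^\Pi=\EE\,p(X)\ge p^*-\varepsilon-\frac{\lambda C}{\lfloor n/2\rfloor}.
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

The stronger hierarchy reduces to the case $\Pi=\id$, in the same way as in~\cite{PLG,Zeiss}.

\begin{corollary}[{\cite[Cor.~5.6]{Zeiss}}]\label{cor:strong}
If $\Fcal\ne\varnothing$, each $q_n$ is a minimum, $p_n^{\id}\le q_n\le q_{n+1}\le p^*$, and $q_n\to p^*$. Otherwise $\Omega_n$ is empty for all large $n$.
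\end{corollary}

\begin{proof}
In~\eqref{eq:strong}, apply $f$ to the second pair of factors and $\one$ to all later factors. This shows that the closed set $\Omega_n$ is contained in $\Omega_n^{\id}$. Taking traces shows that $\id$ satisfies \HD. The claims now follow from~\eqref{eq:monotone} and Thms.~\ref{thm:feasibility} and~\ref{thm:convergence}.
\end{proof}

\section{Rate of convergence}\label{sec:rate}
The proof in~\cite{Zeiss} gives no rate, and the rate $n^{-1/2}$ of~\cite{ZKSP} concerns a hierarchy for constraints that involve $a$ and $b$ separately. For coupled constraints, Prop.~\ref{prop:estimate} converts an error bound for~\eqref{eq:problem} into a rate.

\begin{corollary}\label{cor:rate}
Assume \HD\ and $\Fcal\ne\varnothing$. If $\dist(z,\Fcal)\le c\norm{f(z)}^\theta$ for all $z\in K$, where $c>0$ and $0<\theta\le1$, then $p^*-p_n^\Pi=O(n^{-\theta/2})$.
\end{corollary}

\begin{proof}
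For $z\in\Delta$, the nearest point $z'\in K$ satisfies $\norm{z-z'}\le\nu(z)^{1/2}$ and $\norm{f(z')}\le(1+L)\nu(z)^{1/2}$. Hence
\[
\dist(z,\Fcal)\le\nu(z)^{1/2}+c(1+L)^\theta\nu(z)^{\theta/2}.
\]
On $\Delta$, the function $\nu$ is bounded and $p$ is Lipschitz, so $p\ge p^*-c'\nu^{\theta/2}$ there for some $c'>0$. Evaluating at $X$ and using Jensen's inequality and Prop.~\ref{prop:estimate}, we get $p_n^\Pi\ge p^*-c'(C/\lfloor n/2\rfloor)^{\theta/2}$.
\end{proof}

For $\theta=1$ the exponent cannot be improved.

\begin{example}
Let $K_A=[-1,1]$, let $K_B$ be a point, and take $f(a)=p(a)=a$ and $\Pi=\id$. Then $p^*=0$, and the error bound holds with $\theta=1$. For $n=r^2$ with an integer $r\ge2$, let $(a_1,\dots,a_n)$ be uniform on the sign vectors with sum $-r$. These exist because $r\equiv n\pmod2$. From
\[
n=\EE(a_1+\dots+a_n)^2=n+n(n-1)\,\EE[a_1a_2]
\]
we obtain $\EE[a_1a_2]=0$. Thus~\eqref{eq:random} defines a point of $\Omega_n^{\id}$, and $p_n^{\id}\le\EE\,a_1=-n^{-1/2}$.
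\end{example}

\end{document}
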